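# Best-Worst Voting Rules with Several Issues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best-worst rule gives a candidate one point for each first-place ranking and takes away $c$ points for each last-place ranking. For uniform voters on a line and at least four candidates, Cahan and Slinko found pure equilibria that contract to the median as $c$ rises to $1$. We ask what replaces them when there are $d\ge2$ issues. There are $m\ge3$ score-maximising candidates, and the voter density is a bounded, nonincreasing function of the distance from the centre. Fix the electorate and $m$, and let $c<1$ be sufficiently close to $1$. We show that there is then no pure equilibrium. If $d\ge4$, or if $d=3$ and $m\ge4$, there is instead an exact mixed equilibrium in which each candidate picks a uniformly random point on a sphere. Its radius is an explicit multiple of $(1-c)/(1+c)$. With two issues, no circle has this property. For four candidates and voters uniform on a three-dimensional ball, the sphere is an equilibrium for every $c\in[0,1)$, plurality included.

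## 1 Introduction

In the spatial model of Hotelling (1929) and Downs (1957), candidates choose platforms and voters prefer those nearer to their own ideal points. Where the candidates stand depends on how the ballots are counted. Under a *best-worst* rule, each voter casts a positive vote for her favourite and a negative vote, of weight $c$, against the candidate she likes least.

Cahan and Slinko (2018) showed that this weight controls the dispersion of platforms. With voters uniform on an interval and at least four candidates, every $c<1$ admits nonconvergent equilibria. These have the same form as the equilibria of plurality, and they shrink to the median as $c$ approaches $1$. A designer who wants moderate but distinct platforms should therefore choose a weight a little below $1$.

Their analysis relies on a special feature of the line: only two positions receive negative votes. With several issues, every vertex of the convex hull of the platforms is exposed. Does a weight a little below $1$ still produce moderate but distinct platforms, and if so, how are they arranged?

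We answer this for rotationally symmetric electorates whose density is bounded and does not increase away from the centre. Fix such an electorate and the number $m\ge3$ of candidates. In pure strategies the answer is negative. With $d\ge2$ issues there is no equilibrium for any $c<1$ sufficiently close to $1$.

Our main result is that randomisation restores the moderating effect in a simple form. Suppose $d\ge4$, or $d=3$ and $m\ge4$. For all $c<1$ sufficiently close to $1$, it is an equilibrium for the candidates to choose independent uniform points on the sphere of radius
$$r^*=\omega H\,\frac{1-c}{1+c}$$
about the centre. Here $H$ is the harmonic mean of the voters' distances from the centre, and $\omega\in(0,1)$ is an explicit constant depending only on $d$ and $m$. With three issues, $\omega=(m-2)/m$.

In this equilibrium the direction of a platform is unpredictable, but its distance from the centre is certain, and the designer sets that distance through $c$. The number of issues matters: when $d=2$ and $c$ is close to $1$, no circle is an equilibrium. In the boundary case $d=m=3$ the answer depends on the electorate.

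Section 2 reviews earlier work and Section 3 sets out the model. The results are in Section 4, and Section 5 concludes. The supporting lemmata are proved in the Appendix.

## 2 Related literature

Cox (1987) determined which scoring rules have convergent equilibria. The two papers closest to ours are Cahan and Slinko (2018), described above, and Boedts and Burnat (2026). The latter treat best-worst rules for general electorates on a line. Among other things, they show that a strictly single-peaked density admits no pure equilibrium when $c<1$ and $m\ge3$. They consider only pure strategies and leave several dimensions open. Our nonexistence theorem does not need a strict peak. It covers the uniform ball, whose one-dimensional counterpart does have equilibria.

For plurality, Eaton and Lipsey (1975) studied competition in the plane, and Shaked (1975) proved nonexistence there for three firms. One of the deviations we use, stepping just outside a rival in order to take over her market, comes from this literature.

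Mixed equilibria of the multicandidate location game have mostly been studied under plurality. On the unit interval, Shaked (1982) found that three firms can randomise uniformly over $[1/4,3/4]$. Osborne and Pitchik (1986) treated many firms, and Ewerhart (2015) characterised the equilibrium for four or more firms by a boundary value problem. Núñez and Scarsini (2016) and Frongillo et al. (2026) allow general spaces, with many players and finitely many relevant locations. Myerson (1993) studied random redistributive promises under scoring rules. As he does, we evaluate a platform voter by voter against independently randomising rivals. We know of no earlier equilibrium on a sphere in the Euclidean model.

## 3 The model

The issue space is $\mathbb R^d$, with $d\ge2$. Voters' ideal points have a probability distribution $\mu$ with density $f(|z|)$, where $f$ is bounded and nonincreasing and $f(0)=f(0+)$. **This assumption is in force throughout.** Examples are the standard normal distribution and the uniform distribution on a ball.

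Let $R$ be the distance of a random voter from the origin, and let $H=1/\mathbb E[R^{-1}]$. Since $f$ is bounded, $H>0$, and $\mathbb E[R^{-2}]<\infty$ when $d\ge3$.

There are $m\ge3$ candidates, who choose platforms simultaneously. Voters rank them sincerely by Euclidean distance and break ties by fair lottery. A candidate's score is the mass of voters ranking her first, minus $c\ge0$ times the mass ranking her last. Candidates maximise their expected scores. The scores always add up to
$$\delta=1-c.$$
A *spherical equilibrium* of radius $r>0$ is a Nash equilibrium in which every candidate uses the uniform distribution on $\{x:|x|=r\}$.

Let $W$ be one coordinate of a uniform point on the unit sphere. Its density on $(-1,1)$ is
$$g(w)=g(0)(1-w^2)^{(d-3)/2},$$
and $g=0$ elsewhere. Let $G$ be its distribution function. For $d\ge3$ and $c<1$, put
$$\omega=\frac{\int_{-1}^1 w\,G(w)^{m-2}g(w)^2\,dw}{\int_{-1}^1 G(w)^{m-2}g(w)^2\,dw},\qquad r^*=\omega H\,\frac{1-c}{1+c}.\tag{1}$$
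The letters $C$ and $\kappa$ denote positive constants that do not depend on $c$.

## 4 Results

The main result is Theorem 4.3. We first deal with pure strategies, beginning with convergent equilibria, in which all platforms coincide. Cox's argument applies without change.

**Proposition 4.1** (Cox, 1987). *A convergent equilibrium exists if and only if $c\ge1$.*

*Proof.* At a common platform each candidate scores $\delta/m$. The scores from two opposite infinitesimal moves add up to $\delta$, so one of these moves is profitable if $\delta>0$. If $\delta\le0$, let everyone stand at the origin. A deviator is ranked first by at most half the voters and last by the rest. She scores at most $\delta/2\le\delta/m$. ∎

On the uniform interval with $m\ge4$, nonconvergent equilibria take over as soon as $c$ falls below $1$. With several issues they do not.

**Theorem 4.2.** *Fix $d\ge2$, $m\ge3$ and $f$. There is $c_0<1$ such that no pure equilibrium exists for any $c\in(c_0,1)$.*

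*Proof.* Suppose there are equilibria along a sequence $c\uparrow1$. By Lemma 6.1, every equilibrium score is nonnegative, and hence at most $\delta$. The same lemma then shows that every platform has norm $O(\delta)$.

Divide the platforms by the unit $\varepsilon$ of Lemma 6.2, which is proportional to $\delta$, and multiply the scores by $2\pi/\delta$. Along a subsequence these converge to points $p_i$ and numbers $w_i$, with $\sum_iw_i=2\pi$.

Suppose first that the limiting positions of candidate $i$'s rivals are collinear, with extreme points $p$ and $q$. Write $o=(p+q)/2$ and $q-p=2Le$, where $e$ is a unit vector and $L\ge0$. By Lemma 6.2, $w_i\ge\Pi(x)$ for every $x$ off the line. If $L>0$, let $x$ approach $q$ from a unit direction $u$ making an angle $\theta$ with $e$. This gives
$$w_i\ge\pi-\theta-o\cdot e-q\cdot u.\tag{2}$$
Letting $u\to e$, and doing the same at $p$, we obtain
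$$w_i\ge\pi-L-2o\cdot e,\qquad w_i\ge\pi-L+2o\cdot e.\tag{3}$$
These also hold if $L=0$, because then $\Pi(q+\eta u)\to\pi-2q\cdot u$ as $\eta\downarrow0$. In particular, $w_i\ge\pi-L$.

We also have $w_i>L$. For $L=0$ this follows from (3). For $L>0$, choose a unit vector $n\perp e$ with $o\cdot n\le0$. Then, for small $\eta>0$,
$$\Pi(o+\eta n)=2\arctan\frac\eta L+\frac{L^2-\eta^2-2\eta\,o\cdot n}{\sqrt{L^2+\eta^2}}>L.$$
Thus a candidate whose rivals are collinear in the limit has $w_i>\pi/2$.

Now let $m\ge4$, and choose $i$ with $w_i\le2\pi/m$. Her rivals cannot be collinear in the limit. Remove her from the election. Some rival position $y$ then satisfies
$$\mu(F^+)-c\mu(F^-)\ge\frac{\delta}{m-1},$$
where $F^+$ and $F^-$ are the sets of voters for whom $y$ is nearest and farthest. Along a subsequence, there are two other rivals whose unit directions $e',e''$ from $y$ have linearly independent limits.

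By moving infinitesimally from $y$ in the direction $-(e'+e'')$, candidate $i$ secures at least
$$\frac\delta{m-1}-\mu\{z\in F^+:(z-y)\cdot(e'+e'')\ge0\}.$$
On $F^+$, both $(z-y)\cdot e'$ and $(z-y)\cdot e''$ are at most $C\delta$. On the displayed set both therefore lie in $[-C\delta,C\delta]$. The two-dimensional marginals of $\mu$ have bounded density, so this set has mass $O(\delta^2)$. Hence $w_i\ge2\pi/(m-1)$, a contradiction.

Finally, let $m=3$. Suppose the $p_i$ are collinear, with coordinates $\alpha\le\gamma\le\beta$ in the direction of their line. By (3), the two outer candidates together obtain at least
$$\Big(\pi+\frac{3\gamma+\beta}2\Big)+\Big(\pi-\frac{\alpha+3\gamma}2\Big)\ge2\pi.$$
The middle candidate obtains a positive amount, which is impossible.

So the $p_i$ form a triangle, of perimeter $T$, say. Summing $w_i\ge\pi-L$ over the candidates gives $T\ge2\pi$. Next apply (2) with $q=p_j$ and with $u$ pointing from $p_j$ to $p_i$. Then $\pi-\theta$ is the angle of the triangle at $p_j$. Sum over the six ordered pairs $(i,j)$. The terms $o\cdot e$ cancel, leaving $4\pi\ge2\pi+T$.

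Thus $T=2\pi$, and all six inequalities are equalities. Each chosen $u$ must therefore maximise the right side of (2). Turning $u$ towards the outer unit normal $n$ of the side $p_ip_j$, within the plane of the triangle, changes that expression at rate $1-p_j\cdot n$. So $p_j\cdot n=1$ for every side, and the triangle has inradius $1$. Its perimeter then exceeds $2\pi$, a contradiction. ∎

We turn to mixed strategies. The first part of the next theorem identifies the only possible radius. The remaining parts say when a sphere works.

**Theorem 4.3.** *Fix $d\ge2$, $m\ge3$ and $f$.*

*(i) If $d\ge3$ and $0\le c<1$, any spherical equilibrium has the radius $r^*$ given in (1).*

*(ii) Suppose $d\ge4$, or $d=3$ and $m\ge4$. For all $c<1$ sufficiently close to $1$, there is a spherical equilibrium of radius $r^*$, and every platform off the sphere is a strictly worse reply.*

*(iii) Suppose $d=m=3$. The conclusion of (ii) holds if $2\pi f(0)H>9\,\mathbb E[R^{-2}]$. If the opposite strict inequality holds, there is no spherical equilibrium for $c<1$ sufficiently close to $1$.*

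*(iv) If $d=2$, there is no spherical equilibrium for $c<1$ sufficiently close to $1$.*

*Proof.* Let a candidate stand at distance $tr$ from the origin, while her rivals randomise on the sphere of radius $r$. Consider the cosines of the angles between a random voter and the $m$ platforms. They are independent copies of $W$, independent of $R$. If the candidate's cosine is $W$ and a rival's is $W_j$, the voter prefers the candidate exactly when
$$W_j<tW+\beta,\qquad\text{where }\ \beta=\frac{(1-t^2)r}{2R}.$$
Let $M$ be the largest of the $m-1$ variables $W_j$, and put $Z(t,\beta)=\Pr(M<tW+\beta)$. Since $W$ is symmetric, the candidate's expected score is
$$U(t)=\mathbb E\big[Z(t,\beta)-cZ(t,-\beta)\big].\tag{4}$$
We have $U(1)=\delta/m$. The sphere is an equilibrium if and only if $t=1$ maximises $U$.

Write $A(t)=Z(t,0)$ and $B(t)=\partial_\beta Z(t,0)$. For $t>0$, excluding $t=1$ when $d=2$,
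$$B(t)=\frac{m-1}t\int G(y)^{m-2}g(y)g(y/t)\,dy,\qquad tA'(t)=\frac{m-1}t\int y\,G(y)^{m-2}g(y)g(y/t)\,dy.\tag{5}$$

We start with (i). For $d\ge3$, Lemma 6.3 and the finiteness of $\mathbb E[R^{-2}]$ give
$$\Big|U(t)-\delta A(t)-\frac{(1+c)r}{2H}(1-t^2)B(t)\Big|\le Cr^2(t-1)^2\qquad(t\ge0).\tag{6}$$
Hence $U'(1)=\delta A'(1)-(1+c)rB(1)/H$. By (5), $A'(1)=\omega B(1)$. So $U'(1)$ vanishes only at $r=r^*$.

Now (ii). When $r=r^*$, the expression subtracted from $U(t)$ in (6) is $\delta V(t)$, where
$$V(t)=A(t)+\frac\omega2(1-t^2)B(t).\tag{7}$$
This function depends on neither $c$ nor $f$. Lemma 6.4 shows that it has a nondegenerate global maximum at $t=1$, and gives
$$U(t)-U(1)\le(t-1)^2\Big(Cr^2-\frac{\kappa\delta}{1+t}\Big).$$
Put $\eta=\kappa/(2CH)$. Since $r\le\delta H$, the bracket is negative whenever $r(1+t)<2\eta$. For $c$ close to $1$ we have $r<\eta$, so this covers all platforms $x$ with $|x|\le\eta$.

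If $|x|>\eta$, every voter with $|z-x|>|z|+r$ ranks the deviator last. The other voters satisfy
$$z\cdot\frac x{|x|}\ge\frac\eta2-\frac{r(2|z|+r)}{2\eta}.$$
The mass of the set defined by this inequality does not depend on $x$. As $r\to0$ it tends to $\mu\{z_1\ge\eta/2\}<1/2$. So all these deviations have negative scores when $c$ is close to $1$. This proves (ii).

For (iii), note that $W$ is uniform on $[-1,1]$ when $d=3$. Let $\phi(p)=p^{m-1}-c(1-p)^{m-1}$, and let $\hat\phi(p)$ be the value of $\phi$ at the point of $[0,1]$ nearest to $p$. Put
$$P=\frac{1+t}2,\qquad Q=\frac{|1-t|}2,\qquad b=PQ,\qquad u=\frac{br}R.$$
For $t<1$, formula (4) becomes
$$U(t)=\mathbb E\,\hat\phi(1-s+u),\tag{8}$$
where $s=(1-tW)/2$ is uniform on $[Q,P]$. Note that $\mathbb Es=1/2$ and $\mathbb E[s^{-2}]=1/b$. If $r=r^*$ and we expand the polynomial $\phi(1-s+u)$ in powers of $u$, its constant and linear terms have total expectation $\delta V(t)$.

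For $m=3$, Lemma 6.4 gives $V=1/3$ on $[0,1]$. Writing $y=(u-s)_+$, we obtain
$$U(t)-U(1)=\delta\,\mathbb E[u^2]-\mathbb E[2y+\delta y^2].$$
Only voters with $R<br/s\le r$ have $y>0$. Integrating over them, uniformly in $t<1$ as $c\uparrow1$,
$$\mathbb E[y\mid s]=(f(0)+o(1))\frac{4\pi(br)^3}{6s^2},\qquad \mathbb E[y^2\mid s]\le\frac{C(br)^3}{s^2}.$$
Since $r^*\sim\delta H/6$, it follows that
$$U(t)-U(1)=\delta b^2r^2\Big(\mathbb E[R^{-2}]-\frac{2\pi}9f(0)H+o(1)\Big).$$
For $t>1$ the proof of (ii) applies unchanged. This proves (iii).

Finally, (iv). Suppose there are spherical equilibria along a sequence $c\uparrow1$. Moving to the origin yields at least
$$\mathbb E\big[G(r/2R)^{m-1}-G(-r/2R)^{m-1}\big]\ge\kappa\min(r,1).$$
So $r=O(\delta)$, and we may assume that $(1+c)r/(\delta H)$ tends to a finite limit $w$.

Fix $t>0$ with $t\ne1$. The density of $M-tW$ is continuous near $0$. Hence $Z(t,\cdot)$ is differentiable at $0$, and $|Z(t,\beta)-A(t)|$ is at most a constant times $|\beta|$ for all $\beta$. As $\mathbb E[R^{-1}]<\infty$, dominated convergence in (4) gives
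$$U(t)/\delta\to A(t)+\frac w2(1-t^2)B(t).$$
By Lemma 6.5, this limit exceeds $1/m$ for some such $t$, a contradiction. ∎

The formula for $r^*$ shows how the equilibrium responds to the rule and to the size of the field. It also implies that the admissible range of weights must depend on $m$.

**Corollary 4.4.** *Fix $d\ge3$ and $f$. The radius $r^*$ decreases in $c$, increases in $m$, and is less than $H(1-c)/(1+c)$. For each fixed $c<1$, there is no spherical equilibrium once $m$ is sufficiently large.*

*Proof.* The number $\omega$ is the mean of a distribution on $(-1,1)$. Adding a candidate reweights this distribution by the increasing function $G$, which raises its mean. This gives the first statement.

A candidate at the origin is ranked first by all voters with $R<r^*/2$, and last with probability at most $2^{1-m}$. As $m$ grows, her score is eventually bounded below by a positive constant, whereas $\delta/m\to0$. ∎

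For a small field, on the other hand, $c$ need not be close to $1$. In the following case the sphere runs all the way from plurality to full convergence. In particular, four Hotelling firms in the unit ball are in equilibrium when they randomise over the sphere of radius $1/3$.

**Proposition 4.5.** *Let $m=4$, and let the voters be uniform on the unit ball of $\mathbb R^3$. For every $c\in[0,1)$ there is a spherical equilibrium of radius*
$$r=\frac{1-c}{3(1+c)}.$$

*Proof.* Here $R$ has density $3R^2$ on $[0,1]$, so $H=2/3$, $\mathbb E[R^{-2}]=3$ and $r=r^*$. We keep the notation of (8). Put $\rho=3r\in(0,1]$, so that $\delta=(1+c)\rho$ and $(1+c)(1+\rho)=2$.

Suppose $t<1$. Lemma 6.4 gives $V(t)=1/4-b^2/2$. Expanding (8), with $y=(u-s)_+$,
$$U(t)-U(1)=-\frac{\delta b^2}2(1-\rho^2)+\mathbb E\big[(1+c)(u^3-y^3)-3y^2-3y\big].$$
The variable $u$ has density $3(br)^3u^{-4}$ on $[br,\infty)$, and $br\le s$. The last expectation is therefore $3(br)^3I$, where
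$$I=\mathbb E\Big[(1+c)\Big(\log\frac s{br}+\frac{11}6\Big)-\frac1s-\frac1{2s^2}\Big]\le(1+c)\Big(\log\frac1{2br}+\frac{11}6\Big)-2-\frac1{2b}$$
by Jensen's inequality. The bound increases in $b$ on $(0,1/4]$. Setting $b=1/4$ gives
$$I\le(1+c)\Big(\log6-\frac16-\log\rho-2\rho\Big)<(1+c)(1-\rho)\Big(2+\frac1\rho\Big),$$
where we used $\log6<2$ and $-\log\rho\le(1-\rho)/\rho$. Hence
$$U(t)-U(1)<\delta b^2(1-\rho)\Big(-\frac{1+\rho}2+\frac{b\rho(2\rho+1)}9\Big)\le0.$$

Now suppose $t>1$. Projecting a platform onto the unit ball brings it closer to every voter, so we may assume $tr\le1$. Then $Pr\le2/3$. Given $R$, the score is the average of $\hat\phi$ over $[-Q-u,P-u]$, an interval of length $t$. Using $\int_0^1\phi=\delta/4$ and $(1+c)\mathbb Eu=\delta PQ/2$, we get
$$t\big(U(t)-U(1)\big)=-\frac{\delta Q^2}2+J,\qquad J=\mathbb E\int_0^{(u-Q)_+}\big(1-\hat\phi(1-x)\big)\,dx.$$
The integrand is at most $\min(3x,1+c)$. Also $\mathbb E(u-Q)_+=Q(Pr)^3/2$ and $\mathbb E(u-Q)_+^2=Q^2(Pr)^3$.

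If $Q\le1/2$, then $(Pr)^3\le3r/8\le\delta/8$, so $J\le3\delta Q^2/16$. If $Q>1/2$, then $P<3Q$ and $(Pr)^3\le4Qr/3$, so $J\le2\delta Q^2/9$. In both cases $U(t)<U(1)$. ∎

## 5 Conclusion

For the rotationally symmetric electorates studied here, a negative vote of weight just below $1$ leaves no pure equilibrium once there are two issues. With at least four issues, or with three issues and at least four candidates, it still supports an equilibrium in which every platform lies at a known distance from the centre. That distance depends on the electorate only through a harmonic mean, and it falls to zero as the two votes approach equal weight.

Several questions remain. Apart from Proposition 4.5, we have not computed the range of weights for which the sphere is an equilibrium. We have shown that its radius is unique, but have not excluded mixed equilibria of other forms. The case of equality in Theorem 4.3(iii) is undecided. It would also be useful to find the equilibria with two issues, and to learn whether candidates still concentrate on a surface when the electorate is not rotationally symmetric.

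## 6 Appendix

The first two lemmata concern pure strategies. We begin by showing that a rival who is far from the centre always leaves a good reply.

**Lemma 6.1.** *Let $0\le c\le1$, and let $\rho$ be the largest norm of a candidate's $m-1$ rivals. She has a reply scoring at least $\kappa\min(\rho,1)$, where $\kappa>0$ depends only on $d$, $m$ and $f$.*

*Proof.* If $\rho=0$, she can join her rivals. Otherwise let $Y$ be the set of rival positions, let $\Omega=\operatorname{conv}(Y\cup\{0\})$, and take $x\in\Omega\setminus Y$. Up to null sets, the voters ranking $x$ first and last are
$$F^+=\{z:(z-x)\cdot(y-x)<\tfrac12|y-x|^2\ \text{ for all }y\in Y\},$$
$$F^-=\{z:(z-x)\cdot(y-x)>\tfrac12|y-x|^2\ \text{ for all }y\in Y\}.$$
The reflection $F'=2x-F^-$ lies in $F^+$. Write $x=\alpha\bar y$, with $\bar y\in\operatorname{conv}Y$ and $0\le\alpha\le1$. For $z\in F^-$ we have $(z-x)\cdot(\bar y-x)>0$. Hence $(z-x)\cdot x\ge0$, that is, $|2x-z|\le|z|$. Thus $\mu(F')\ge\mu(F^-)$, and $x$ scores at least $\mu(F^+\setminus F')$.

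Fix $\rho_0\in(0,1]$ with $f(3\rho_0)>0$. If $\rho\ge\rho_0$, then $\Omega$ contains a segment of length $\rho_0$ starting at the origin. Choose $x$ on it at distance at least $\rho_0/(2m)$ from $Y$. The open ball of radius $\rho_0/(4m)$ about $x$ lies in $F^+\setminus F'$, which settles this case.

If $\rho<\rho_0$, we use the first intrinsic volume. For a polytope it is the sum, over the edges, of length times external angle. It is monotone under inclusion and equals length on segments (Schneider, 2014, Chapters 4 and 5). So $\Omega$ has an edge whose length $L$ and external angle $\gamma$ satisfy $L\gamma\ge\rho/m^2$.

Let $e$ be the unit direction of this edge. Choose $x$ on the edge with $|e\cdot(y-x)|\ge L/(2m)$ for all $y\in Y$. Consider the points $x+\tau e+n$, where $|\tau|<L/(4m)$ and $n$ is an outer normal vector at the edge with $|n|<\rho_0$. They all lie in $F^+$. At least one endpoint of the edge belongs to $Y$, and the inequality for that endpoint shows that they lie outside $F'$. They have norm at most $3\rho_0$, and they fill a volume that is a fixed multiple of $L\gamma$. ∎

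The next lemma evaluates a reply to rivals who are close to the centre and nearly collinear. Let $2\lambda$ be the integral of the voter density over a hyperplane through the origin, and put $\varepsilon=\delta/(4\pi\lambda)$.

**Lemma 6.2.** *Let $c\uparrow1$, and let the rivals stand at $\varepsilon y_j$. Suppose the $y_j$ converge to points of a segment $[p,q]$, including both endpoints, where $p=q$ is allowed. Fix a line containing the segment and a point $x$ off that line. Then $2\pi/\delta$ times the score of $\varepsilon x$ tends to*
$$\Pi(x)=\pi-\angle pxq+\frac{|p|^2-|x|^2}{2|p-x|}+\frac{|q|^2-|x|^2}{2|q-x|}.$$

*Proof.* Put $b_j=(|x|^2-|y_j|^2)/2$ and
$$K_\pm=\{z:(x-y_j)\cdot z>\pm\varepsilon b_j\text{ for all }j\}.$$
The candidate is ranked first on $K_+$ and last on $-K_-$. Her score is thus $\delta\mu(K_-)+\mu(K_+)-\mu(K_-)$. By rotational symmetry, $\mu(K_-)\to(\pi-\angle pxq)/(2\pi)$.

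Choose a unit vector $e$ having positive inner product with $x-p$ and with $x-q$. For $v\perp e$, the point $v+\tau e$ lies in $K_\pm$ exactly when
$$\tau>T_\pm(v)=\max_j\frac{\pm\varepsilon b_j-(x-y_j)\cdot v}{(x-y_j)\cdot e}.$$
Suppose $p\ne q$. For almost every $v$, the function $y\mapsto-(x-y)\cdot v/((x-y)\cdot e)$ is strictly monotone on $[p,q]$. If its maximum is at $p$, only the indices with $y_j\to p$ eventually matter, and
$$\frac{T_-(v)-T_+(v)}\varepsilon\to\frac{|p|^2-|x|^2}{(x-p)\cdot e}.$$
The same holds for $q$.

These quotients are uniformly bounded. The density on the line through $v$ is at most $f(|v|)$, which is integrable over $e^\perp$, and $f$ has only countably many discontinuities. We may therefore use dominated convergence. The limiting face belonging to $p$ is a half-hyperplane, over which the density integrates to $\lambda$. Its area element is $|x-p|\,dv/((x-p)\cdot e)$. Hence
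$$\frac{\mu(K_+)-\mu(K_-)}\varepsilon\to\lambda\frac{|p|^2-|x|^2}{|p-x|}+\lambda\frac{|q|^2-|x|^2}{|q-x|}.$$
If $p=q$, the single face is a whole hyperplane and the same formula holds. Multiplying by $2\pi\varepsilon/\delta=1/(2\lambda)$ completes the proof. ∎

The remaining lemmata concern the functions $Z$, $A$, $B$ and $V$ from the proof of Theorem 4.3.

**Lemma 6.3.** *If $d\ge3$, then for all $t\ge0$ and $\beta\in\mathbb R$,*
$$|Z(t,\beta)-A(t)-\beta B(t)|\le\frac{C\beta^2}{(1+t)^2}.$$

*Proof.* We have $0\le Z\le1$ and $B(t)\le C/(1+t)$. So the bound is immediate when $|\beta|>(1+t)/8$. Otherwise it suffices to bound the Lipschitz constant of $\partial_\beta Z$ by $C/(1+t)^2$.

For $t\le1/2$ use $Z=\mathbb E[G(tW+\beta)^{m-1}]$, and for $t\ge2$ use $Z=\mathbb E[1-G((M-\beta)/t)]$. In both cases the argument of $G$ stays in $[-3/4,3/4]$, where $G$ is smooth. For $1/2\le t\le2$, the function $\partial_\beta Z$ is the convolution of the density of $M$, which has bounded variation, with that of $-tW$, which is uniformly bounded. It is therefore uniformly Lipschitz. ∎

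The following lemma is the main step in the proof of Theorem 4.3(ii).

**Lemma 6.4.** *If $d\ge4$, or if $d=3$ and $m\ge4$, then*
$$V(t)\le\frac1m-\kappa\frac{(t-1)^2}{1+t}\qquad(t\ge0).\tag{9}$$
*If $d=m=3$, then (9) holds for $t\ge1$, and $V=1/3$ on $[0,1]$. If $d=3$ and $m=4$, then $V=1/4-b^2/2$ on $[0,1]$, where $b=(1-t^2)/4$.*

*Proof.* First let $d=3$, so that $\omega=\mathbb EM=(m-2)/m$. For $t\ge1$ we have $A=1/2-\omega/(2t)$ and $B=1/(2t)$. Hence
$$V(t)=\frac1m-\frac{\omega(t-1)^2}{4t}.$$
For $t\le1$, let $P=(1+t)/2$, $Q=(1-t)/2$ and $\Sigma_j=\sum_{i=0}^jP^iQ^{j-i}$. Then $A=\Sigma_{m-1}/m$ and $B=\Sigma_{m-2}/2$, so
$$mV=\Sigma_{m-1}+(m-2)b\,\Sigma_{m-2}.$$
This equals $1$ for $m=3$. Since $\Sigma_j=\Sigma_{j-1}-b\Sigma_{j-2}$, passing from $m$ to $m+1$ lowers it by $(m-1)b^2\Sigma_{m-3}$. Thus $mV\le1-2b^2$ for $m\ge4$, with equality for $m=4$. This proves all the claims for $d=3$.

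Now let $d\ge4$, and put $a=(d-3)/2>0$ and $n=m-2$. On $(0,1)$ define
$$S=G^n+(1-G)^n,\qquad D=G^n-(1-G)^n,$$
$$\tau=\frac DS,\qquad N=\frac{D'}S,\qquad \tilde N=N-\frac{2ay\tau}{1-y^2}.$$
The functions $\tau/y$, $N$ and $\tilde N$ are nonincreasing. To see this, write $2G-1=\tanh x$. Then
$$\tau=\tanh nx,\qquad N=\frac{2ng}{1+\tanh x\,\tanh((n-1)x)}.$$
The claims for $N$ and $\tilde N$ follow because $g$ decreases and $x$ increases. Also $2G-1$ is concave, and $d\tau/d(2G-1)=n\cosh^2x/\cosh^2nx$ is positive and nonincreasing. So $\tau$ is concave with $\tau(0)=0$, which gives the claim for $\tau/y$.

For $t>0$, let $K(y)=g(y)g(y/t)$. Let $\langle\cdot\rangle$ denote the average over $0<y<\min(1,t)$ with weight $SK$. Put $\ell=2ay^2/(t^2-y^2)$ and
$$\omega_t=\langle y\tau\rangle,\qquad p_t=\langle\ell\rangle,\qquad \xi_t=\langle y^2\rangle,\qquad h_t=\frac{\langle(1-y^2)(1+yS'/S)\rangle}{1-\xi_t}.$$
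These are positive and continuous in $t$, as the substitution $y=tw$ and the integrability of $g'$ show. Moreover, $\omega_1=\omega$ and $h_t\ge1$. From (5), $tA'=\omega_tB$ and $tB'=(p_t-1)B$. Differentiating (7) gives, for $t\ne1$,
$$\frac{tV'(t)}{t^2-1}=B(t)\Big[\frac{\omega_t-\omega}{t^2-1}-\omega\,\frac{1+p_t}2\Big].\tag{10}$$
We claim that
$$\frac{\omega_t-\omega}{t^2-1}\le\omega\min\Big(1,\frac{p_t}{h_t}\Big).\tag{11}$$

To prove it, consider
$$k_t=\frac{\omega_t}{\xi_t},\qquad \nu_t=\frac{\langle(1-y^2)N\rangle}{1-\xi_t},\qquad \tilde\nu_t=\frac{\langle(t^2-y^2)\tilde N\rangle}{t^2-\xi_t}.$$
These are weighted averages of $\tau/y$, $N$ and $\tilde N$, respectively. In each case the ratio of the weight at $t$ to the weight at $1$ is proportional to a positive power of $(t^2-y^2)_+/(1-y^2)$. This ratio is nonincreasing in $y$ for $t<1$ and increasing for $t>1$. By Chebyshev's covariance inequality,
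$$k_t\ge k_1,\qquad\nu_t\ge\nu_1,\qquad\tilde\nu_t\ge\tilde\nu_1\qquad(t<1),\tag{12}$$
and all three inequalities are reversed for $t>1$.

The functions $(1-y^2)DK$, $(1-y^2)ySK$ and $(t^2-y^2)DK$ are absolutely continuous and vanish at both ends of the interval. Integrating their derivatives gives, in turn,
$$(1-\xi_t)\nu_t=(4a+2)\omega_t+(1-t^2)\langle\ell\tau/y\rangle,\tag{13}$$
$$(1-\xi_t)h_t=(4a+2)\xi_t+(1-t^2)p_t,\tag{14}$$
$$(t^2-\xi_t)\tilde\nu_t=(2a+2)\omega_t.\tag{15}$$
In particular, $\tilde\nu_t>0$.

Since $\ell/y^2$ increases and $\tau/y$ does not, Chebyshev's inequality with weight $y^2SK$ gives $\langle\ell\tau/y\rangle\le k_tp_t$. Now compare (13) with $k_t$ times (14). We find that $k_th_t\ge\nu_t$ for $t<1$, with equality at $t=1$ and the reverse inequality for $t>1$. Together with (12), this yields
$$k_th_t\ge k_1h_1\quad(t<1),\qquad k_th_t\le k_1h_1\quad(t>1).\tag{16}$$

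Equations (15) and (14) can be rewritten as
$$\frac{t^2}{\omega_t}=\frac1{k_t}+\frac{2a+2}{\tilde\nu_t},\qquad\quad\frac{1+(t^2-1)p_t/h_t}{\omega_t}=\frac1{k_t}+\frac{4a+2}{k_th_t}.$$
Both expressions equal $1/\omega$ at $t=1$. By (12) and (16), both are at most $1/\omega$ for $t<1$ and at least $1/\omega$ for $t>1$. This is (11).

Next, $\min(1,p_t/h_t)<(1+p_t)/2$ for every $t>0$. For $n\ge2$ this follows from $h_t>1$. For $n=1$ we have $S=1$, and integrating $(yK)'$ gives $p_t=1-\langle2ay^2/(1-y^2)\rangle<1$, which also suffices.

By (10) and (11), $V$ is therefore strictly increasing on $[0,1]$ and strictly decreasing on $[1,\infty)$. By continuity of $p_t$ and $h_t$, we have $V'(t)/(t-1)\le-\kappa$ near $1$. Finally, $V(1)=1/m$, and $V(t)/t\to-\omega g(0)/2$ as $t\to\infty$. These facts give (9). ∎

In the plane, $g$ is unbounded, and no choice of radius produces such a maximum.

**Lemma 6.5.** *Let $d=2$. For every $w\ge0$ there is $t>0$, $t\ne1$, such that $A(t)+\frac w2(1-t^2)B(t)>1/m$.*

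*Proof.* Put $n=m-2$ and $\gamma=(m-1)/(2\pi^2)$. By (5),
$$B(t)=2\gamma\int_{|y|<\min(1,t)}\frac{G(y)^n\,dy}{\sqrt{(1-y^2)(t^2-y^2)}}.$$
Let $t\to1$. The integral over $y<0$ converges, because $G^n/\sqrt{1+y}$ is bounded. For $y>0$,
$$\frac{G(y)^n}{\sqrt{(1+y)(t+y)}}=\frac12+O(\sqrt{1-y})+O(|t-1|),$$
and
$$\int_0^{\min(1,t)}\frac{dy}{\sqrt{(1-y)(t-y)}}=\log\frac4{|t-1|}+o(1).$$
The remaining part of the integrand is uniformly integrable. So $B(t)=-\gamma\log|t-1|+\gamma_0+o(1)$ for some constant $\gamma_0$. In the same way, (5) gives $A'(t)=B(t)-2\gamma I_n+o(1)$, where
$$I_n=\int_{-1}^1\frac{G(y)^n}{1+y}\,dy=\int_0^\pi\Big(\frac\theta\pi\Big)^n\cot\frac\theta2\,d\theta.$$
Integrating from $A(1)=1/m$, we obtain
$$A(t)+\frac w2(1-t^2)B(t)-\frac1m=(t-1)\big[(1-w)B(t)+\gamma(1-2I_n)+o(1)\big].$$
This is positive on one side of $t=1$ unless $w=1$ and $I_n=1/2$.

The sequence $I_n$ is decreasing. Substituting $x=(\pi-\theta)/2$ and using $\tan x\ge x+x^3/3+2x^5/15$ gives
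$$I_2\ge\frac{\pi^2}{24}+\frac{\pi^4}{1440}+\frac{\pi^6}{40320}>0.502.$$
The inequality $x\cot x\le1-x^2/3$ gives $I_3\le2/3-\pi^2/30<1/2$. So $I_n$ never equals $1/2$. ∎
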